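# Document Length Determines How Far Latent Dirichlet-Categorical Models Can Be Sketched

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC for topic models and mixtures of documents maintains a $K\times V$ matrix of topic-word counts. Sketches of this matrix were known to give the correct equilibrium in a limit where they no longer save space. We determine how much space can be saved. For every corpus whose documents consist of $L$ distinct words, and which is somewhat larger than its count matrix, we give a sketch that is smaller by a factor of $L$, up to logarithms and factors depending on $K$ and the accuracy. The sketched chain has an explicit equilibrium, whose log-density per token is close to that of the posterior at every point. We assume nothing about mixing, sparsity, or how the corpus was generated. A lower bound for all streaming samplers shows that this memory is optimal up to logarithms for mixtures, and up to logarithms and one factor of $K$ for LDA. We also show that the count-min sketch cannot provide this guarantee.

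## 1 Introduction

Bayesian inference can run out of memory because of its data or because of its parameters. Coresets address the first problem (Huggins et al., 2016). Tassarotti, Tristan and Wick (2019) took up the second, for models built from Dirichlet and categorical variables. We study models of this kind for a corpus of $D$ documents over a vocabulary of size $V$:

$$
\begin{aligned}
(\theta_1,\dots,\theta_D)&\sim\Pi,\\
\phi_k&\sim\texttt{Dirichlet}(\beta) && k\in[K],\\
z_{di}&\sim\texttt{Categorical}(\theta_d) && d\in[D],\ i\in[L_d],\\
w_{di}&\sim\texttt{Categorical}(\phi_{z_{di}}) && d\in[D],\ i\in[L_d].
\end{aligned}
$$

The prior $\Pi$ is arbitrary. Independent Dirichlet vectors $\theta_d$ give LDA (Blei et al., 2003). If every $\theta_d$ is a vertex of the simplex $\Delta_K$, we call the model a *mixture*.

Tassarotti et al. store the topic-word counts in count-min sketches (Cormode and Muthukrishnan, 2005) with approximate counters. Their main concern is that sketching errors might compound and move the equilibrium far from the exact one. They prove convergence on a fixed corpus as the sketch width tends to infinity and the counter base tends to one. In that limit the sketch is larger than the matrix. For sketches that save space, their evidence is the perplexity measured in experiments. This leaves open how small a sketch can be while its equilibrium remains accurate.

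Perturbation bounds for MCMC do not settle the question. They need quantitative ergodicity or spatial mixing (Rudolf and Schweizer, 2018; Lin et al., 2026), and samplers for LDA can mix slowly (Jonasson, 2017).

We answer it with a sketch that keeps a random, reweighted subset of the vocabulary. Vocabulary reduction has been studied empirically (Rigouste et al., 2007) and under an anchor-word assumption (Arora et al., 2012). Worst-case dimension reduction is known for squared Euclidean loss (Cohen et al., 2015) and for certain pairwise information distances (Abdullah et al., 2016), but neither controls the likelihood above. Sparsifiers for generalized linear models (Jambulapati et al., 2024) have size near-linear in the dimension of the parameter. Here that dimension is $DK$, which may far exceed $V$.

The closest result we know concerns graphs. If a graph has $n$ vertices and average degree $\Delta$, a sample of $\tilde O(n/\Delta)$ vertices preserves the value of the maximum cut (Feige and Schechtman, 2002; Bhaskara et al., 2018). Document length plays the role of degree for us. However, we must preserve the likelihood of every configuration, and the contribution of each word is itself the value of an optimization problem.

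**Contribution**

1. We define the sketch (§2) and prove that it preserves the likelihood of all $\theta$ simultaneously (§3). Apart from a small relative error, compression by a factor $r$ costs $\tilde O(r)$ nats per document for mixtures and $\tilde O(K^2r)$ in general, however long the documents are.
2. We deduce a non-asymptotic bound on the sketched equilibrium, with no mixing assumption. On one family of corpora, polylogarithmically many counters suffice, while count-min fails even at nearly linear width (§4).
3. We prove a memory lower bound that allows any number of passes and unlimited computation (§5).

For a small constant relative error and an additive error of $\eta$ nats per token, the memory bounds are as follows. Logarithms and the side conditions of Corollary 4.3 and Theorem 5.1 are omitted.

| Model | Dense matrix | Sufficient | Necessary |
|---|---|---|---|
| Mixture | $KV$ | $KV/(\eta L)$ | $KV/(\eta L)$ |
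| LDA, $\eta\le c/K$ | $KV$ | $K^3V/(\eta L)$ | $K^2V/(\eta L)$ |

## 2 Sketching the Vocabulary

### 2.1 Measuring accuracy

Let $x_{dv}$ count the occurrences of word $v$ in document $d$. Write $L_d=\sum_v x_{dv}\ge1$, $n_v=\sum_d x_{dv}$ and $N=\sum_dL_d$. We assume $N\ge4$, $2\le K\le N$ and $V\le N$. Constants $c,C>0$ depend only on the Dirichlet hyperparameters and may change from line to line.

Let $\Theta$ be the vertex set of $\Delta_K$ for a mixture, and all of $\Delta_K$ otherwise. The likelihood, marginal likelihood and posterior of $\theta\in\Theta^D$ are

$$
p(x\mid\theta,\phi)=\prod_{d,v}\Big(\sum_k\theta_{dk}\phi_{kv}\Big)^{x_{dv}},\qquad
m_x(\theta)=\mathbb E_\phi\, p(x\mid\theta,\phi),\qquad
\pi(d\theta)=\frac{m_x(\theta)\,\Pi(d\theta)}{Z}.
$$

The *gain* of $\theta$ is its advantage over the best unigram model:

$$
F_x(\theta)=\max_\phi\log p(x\mid\theta,\phi)-\sum_v n_v\log\frac{n_v}{N}\in[0,N\log K].
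$$

Put $F^*=\sup_\theta F_x(\theta)$. We call a distribution $\tilde\pi$ *$(\varepsilon,\eta)$-accurate* if

$$
\mathrm{KL}(\tilde\pi\,\|\,\pi)\le\varepsilon F^*+\eta N .
$$

This is the scale on which perplexity is measured. Since $\mathrm{KL}(\tilde\pi\|\Pi)\ge0$,

$$
\mathbb E_{\tilde\pi}\log m_x(\theta)\ \ge\ \log Z-\mathrm{KL}(\tilde\pi\,\|\,\pi). \tag{1}
$$

Draws from an accurate $\tilde\pi$ therefore explain the full corpus almost as well, per token, as the exact model does. We show in §5 that closeness in total variation leaves almost no room for compression.

### 2.2 The sketch

Fix $\rho\in(0,1]$ and a hash function $h$, whose values we model as independent uniform variables on $[0,1]$. For each word that occurs, let

$$
a_v=\max_d\frac{x_{dv}}{L_d},\qquad r_v=\max\{1,\lfloor\rho/a_v\rfloor\},\qquad \xi_v=\mathbf 1\{h(v)\le1/r_v\}.
$$

The sketch keeps the words with $\xi_v=1$ and counts each of their tokens $r_v$ times:

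$$
\tilde x_{dv}=\xi_vr_vx_{dv}.
$$

One pass finds these words and their weights, without storing any other word. Absent dictionary entries count as $\infty$.

```
procedure select(x, ρ)
  for each document d and each word v in d
    r ← max(1, floor(ρ·L[d] / x[d][v]))
    if h(v) ≤ 1/r then weight[v] ← min(weight[v], r)
```

The expected number of kept words is at most $2\kappa/\rho$, where $\kappa=\sum_va_v$. If every document consists of $L$ distinct words, then $\kappa\le V/L$. In that case, taking $\rho=r/L$ keeps each word with probability $1/r$.

The *sketched chain* is any exact sampler for the same model, run on $\tilde x$ with the kept words as its vocabulary. Its count matrix has one column per kept word, and its equilibrium for $\theta$ is

$$
\tilde\pi(d\theta)\propto m_{\tilde x}(\theta)\,\Pi(d\theta).
$$

The danger is that the chain finds a $\theta$ that fits the kept words and no others. There are exponentially many candidates in $D$, and $D$ may be far larger than the sketch, so a direct union bound cannot rule this out.

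## 3 Uniform Analysis of the Sketch

Let $\Lambda=C\log^5N$ for mixtures, and $\Lambda=CK^2\log^5N$ in general.

**Theorem 3.1.** *For every corpus and all $\varepsilon,\rho\in(0,1]$, with probability at least $1-1/N$,*

$$
|F_{\tilde x}(\theta)-F_x(\theta)|\le\varepsilon F_x(\theta)+\frac{\Lambda\rho N}{\varepsilon}\qquad\text{for all }\theta\in\Theta^D .
$$

For documents of length $L$ and $\rho=r/L$, the last term is $\Lambda rD/\varepsilon$.

The proof writes the gain in terms of nonnegative contributions from the words. It then shows that, for each $\theta$, a small sample of *documents* determines the square roots of all these contributions. A union bound over such samples is affordable.

Put $R=\rho N$. If $R<1$, every $r_v$ equals one and there is nothing to prove, so assume $R\ge1$. We have $r_v\le N$, so $\tilde x$ has at most $N^2$ tokens. Call a word *light* if $r_v>1$. Other words are kept unchanged. For light words,

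$$
y_{dv}:=r_vx_{dv}\le\rho L_d. \tag{2}
$$

We will also use the elementary inequality

$$
e^u-1-u\ \ge\ \frac{u^2}{2+\max(-u,0)}. \tag{3}
$$

### 3.1 A chaining lemma

Chaining over sup-norm covers obtained by sampling is the approach of Rudelson and Vershynin (2008), based on Maurey's empirical method. The use of square roots to obtain relative error is related to Srebro et al. (2010). Inequality (4) below is an instance of one due to Bercu and Touati (2008).

**Lemma 3.2.** *Let $\xi_v\sim\mathrm{Bernoulli}(p_v)$ be at most $N$ independent variables. Let $\mathcal F$ be a family of vectors with entries in $[0,s]$, and let $M\ge\log N$. Suppose that for each integer $1\le m\le N^3$ there is a set $\mathcal C_m$ of at most $e^{mM}$ vectors such that each $f\in\mathcal F$ has some $g\in\mathcal C_m$ with*

$$
\max_v|\sqrt{f_v}-g_v|\le\sqrt{s/m}.
$$

*Then for each $\varepsilon\in(0,1]$, with probability at least $1-N^{-5}$, every $f\in\mathcal F$ satisfies*

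$$
\Big|\sum_v(\xi_v-p_v)f_v\Big|\le\varepsilon\sum_vp_vf_v+\frac{CsM\log^2N}{\varepsilon}.
$$

*Proof.* Let $J=\lceil\log_2N\rceil$ and $\delta_j=2^{-j}\sqrt s$. Set $f^0=0$. For $1\le j\le J$, take the approximant $g\in\mathcal C_{4^j}$ and set $f^j_v=(g_v-\delta_j)_+^2$. Then

$$
0\le f_v-f^j_v\le4\delta_j\sqrt{f_v}\qquad(0\le j\le J).
$$

The increment $u^j=f^j-f^{j-1}$ therefore satisfies $(u^j_v)^2\le64\delta_j^2f_v$. As $f$ varies, $u^j$ takes at most $\exp(2\cdot4^jM)$ values.

For real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence $\mathbb E\exp(Y-Y^2/2-\mathbb EY^2/2)\le1$ for every centered variable $Y$. Also $(\xi_v-p_v)^2+p_v(1-p_v)\le\xi_v+p_v$. So for a fixed vector $u$ and real $\lambda$,

$$
\mathbb E\exp\Big(\lambda\sum_v(\xi_v-p_v)u_v-\frac{\lambda^2}2\sum_v(\xi_v+p_v)u_v^2\Big)\le1. \tag{4}
$$

Apply (4) to each possible $u^j$ with $\lambda=\pm\varepsilon/(128J\delta_j^2)$, and use Markov's inequality at level $\exp(4^{j+1}M)$. Except with probability $2JN^{-8}\le N^{-5}$, all $f$ and $j$ satisfy

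$$
\Big|\sum_v(\xi_v-p_v)u^j_v\Big|\le\frac{\varepsilon}{4J}\sum_v(\xi_v+p_v)f_v+\frac{512JsM}{\varepsilon}.
$$

Sum over $j$. The remainder $f-f^J$ contributes at most $4N\delta_J\sqrt s\le4s$. Finally, write $\xi_v+p_v=2p_v+(\xi_v-p_v)$ and rearrange. ∎

### 3.2 Case 1: general topic proportions

The normalization of each topic couples the words. We remove this coupling by duality. Let

$$
\mathcal L=\{\lambda\in\Delta_K:\lambda_k\ge1/(KN^2)\text{ for all }k\}.
$$

For $b,\lambda\in\mathcal L$, define

$$
\ell_d(b)=\log\sum_k\frac{\theta_{dk}}{\lambda_k}b_k,\qquad g_v(\theta,\lambda)=\max_{b\in\mathcal L}\sum_dx_{dv}\ell_d(b).
$$

This maximization is a log-optimal portfolio problem (Cover and Thomas, 2006, Chapter 16). We have $|\ell_d(b)|\le B:=3\log N$. Also $\ell_d(\lambda)=0$, so $g_v\ge0$.

**Lemma 3.3.** *For any corpus with $N'\le N^2$ tokens, the gain of $\theta$ differs from $\min_{\lambda\in\mathcal L}\sum_vg_v(\theta,\lambda)$ by at most $2$.*

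*Proof.* The empty corpus is trivial. Otherwise, let $\phi$ maximize the likelihood, and write $\phi_v=(\phi_{kv})_k$. Mixing any point of $\Delta_K$ with the uniform vector, at weight $N^{-2}$, gives a point of $\mathcal L$. Note that $-N'\log(1-N^{-2})\le2$.

Fix $\lambda$. For a word that occurs, the choice $b_k=\lambda_k\phi_{kv}/(\lambda\cdot\phi_v)$ gives

$$
\log(\theta_d\cdot\phi_v)=\ell_d(b)+\log(\lambda\cdot\phi_v).
$$

The numbers $\lambda\cdot\phi_v$ sum to one, so $\sum_vn_v\log(\lambda\cdot\phi_v)\le\sum_vn_v\log(n_v/N')$. Moving each $b$ into $\mathcal L$ shows that the gain is at most $\sum_vg_v+2$.

Conversely, put $\partial_{kv}=\sum_dx_{dv}\theta_{dk}/(\theta_d\cdot\phi_v)$ and $\mu_k=\max_v\partial_{kv}$. Optimality gives $\partial_{kv}=\mu_k$ whenever $\phi_{kv}>0$. Thus $\sum_k\mu_k=\sum_{k,v}\phi_{kv}\partial_{kv}=N'$. Let $\lambda$ be $\mu/N'$ moved into $\mathcal L$. For any $b$, Jensen's inequality gives

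$$
\sum_dx_{dv}\big(\ell_d(b)-\log(\theta_d\cdot\phi_v)\big)
\le n_v\log\Big(\frac1{n_v}\sum_k\frac{b_k\partial_{kv}}{\lambda_k}\Big)
\le n_v\log\frac{N'}{n_v(1-N^{-2})}.
$$

Maximize over $b$ and sum over $v$. ∎

**Lemma 3.4.** *As $\theta$ and $\lambda$ vary, the vectors $f_v=r_vg_v(\theta,\lambda)$, indexed by light words, satisfy the hypothesis of Lemma 3.2 with $s=CKR\log^2N$ and $M=CK\log N$.*

*Proof.* Write $G_v(b)=\sum_dy_{dv}\ell_d(b)$. Then $f_v=\max_{\mathcal L}G_v$, and (2) gives $f_v\le BR\le s$.

*A variance bound.* Let $b^*$ maximize $G_v$, and put $u_d=\ell_d(b)-\ell_d(b^*)$. First-order optimality on the convex set $\mathcal L$ says that $\sum_dy_{dv}(e^{u_d}-1)\le0$. By (3),

$$
\sum_dy_{dv}u_d^2\le4B\sum_dy_{dv}(e^{u_d}-1-u_d)\le4B\big(f_v-G_v(b)\big).
$$

Taking $b=\lambda$ gives $\sum_dy_{dv}\ell_d(b^*)^2\le4Bf_v$. Together these imply

$$
\sum_dy_{dv}\ell_d(b)^2\le8B\big(2f_v-G_v(b)\big)\qquad(b\in\mathcal L). \tag{5}
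$$

*Sampling documents.* Fix a net $\mathcal N\subset\mathcal L$ of size at most $N^{CK}$ that approximates the logarithms of all coordinates to within $N^{-3}$. Replacing $b$ by its net point changes each $\ell_d$ by at most $N^{-3}$, and hence $G_v$ by at most $R/m$.

Draw $d_1,\dots,d_m$ independently with probabilities $L_d/N$, and set

$$
\hat G_v(b)=\frac Rm\sum_{i=1}^m\frac{y_{d_iv}}{\rho L_{d_i}}\,\ell_{d_i}(b).
$$

This has mean $G_v(b)$. By (2), each summand is at most $BR/m$ in absolute value, and the variance is at most $R/m$ times the left side of (5). Bernstein's inequality and a union bound show that some sample satisfies

$$
|\hat G_v(b)-G_v(b)|\le\sqrt{a\,(2f_v-G_v(b))}+a,\qquad a=\frac{CKR\log^2N}m,
$$

for all light $v$ and all $b\in\mathcal N$.

Let $\hat f_v=\max_{\mathcal N}\hat G_v$. Writing $G_v(b)=f_v-z$ and using $\sqrt{az}-z\le a/4$, we get $\hat f_v\le f_v+\sqrt{af_v}+2a$. The net point of $b^*$ gives $\hat f_v\ge f_v-\sqrt{af_v}-3a$.

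*Counting.* Round the $mK$ numbers $\theta_{d_ik}/\lambda_k\in[0,N^3]$ up to multiples of $N^{-6}$. This changes each $\ell_{d_i}$ by at most $N^{-3}$, and $\hat f_v$ by at most $a$. After rounding, $|\hat f_v-f_v|\le\sqrt{af_v}+4a$, and therefore

$$
\Big|\sqrt{(\hat f_v)_+}-\sqrt{f_v}\Big|\le3\sqrt a\le\sqrt{s/m}.
$$

The whole vector $\hat f$ is determined by the sample and the rounded numbers. There are at most $(N(N^9+1)^K)^m\le e^{mM}$ possibilities. ∎

*Proof of Theorem 3.1, general case.* Sketching replaces $g_v$ by $\xi_vr_vg_v$. Apply Lemmas 3.2 and 3.4 with $p_v=1/r_v$. For all $\theta$ and $\lambda$,

$$
\Big|\sum_v\xi_vr_vg_v-\sum_vg_v\Big|\le\varepsilon\sum_vg_v+\frac{CK^2R\log^5N}{\varepsilon}.
$$

Minimize over $\lambda$ and apply Lemma 3.3 to both corpora. ∎

### 3.3 Case 2: mixtures

For a mixture we can treat each cluster separately and charge it in proportion to its size. This removes the dependence on $K$.

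*Proof of Theorem 3.1, mixtures.* For a set $A$ of documents, write $c_v(A)=\sum_{d\in A}x_{dv}$ and $N_A=\sum_{d\in A}L_d$. Let

$$
\psi(y,\mu)=y\log(y/\mu)-y+\mu\ge0 .
$$

If $\theta$ has clusters $A_1,\dots,A_K$, direct calculation gives

$$
F_x(\theta)=\inf_{\tau\in(0,1]^K}\sum_k\sum_v\psi\big(c_v(A_k),\tau_kn_v\big), \tag{6}
$$

with optimum at $\tau_k=N_{A_k}/N$. The same formula holds for $\tilde x$, with the terms for word $v$ multiplied by $\xi_vr_v$.

Restrict the $\tau_k$ to positive multiples of $N^{-3}$ with $\sum_k\tau_k\le2$. Rounding the optimum up shows that this changes either infimum by at most $KN^2N^{-3}\le1$.

Now fix one set $A$ and one grid value $\tau$. For light words put

$$
y_v=r_vc_v(A),\qquad\mu_v=\tau r_vn_v,\qquad f_v=\psi(y_v,\mu_v),
$$

and let $\sigma=\rho N_A+\tau R$. By (2), $y_v\le\rho N_A$ and $N^{-3}\le\mu_v\le\tau R$.

By (3), the squared derivative of $\sqrt{\psi(y,\mu_v)}$ with respect to $\sqrt y$ is

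$$
\frac{y\log^2(y/\mu_v)}{\psi(y,\mu_v)}\le2+\log_+(y/\mu_v)\le C\log N\qquad(0<y\le N,\ y\ne\mu_v). \tag{7}
$$

Since $\psi(\mu_v,\mu_v)=0$, it follows that $f_v\le C\sigma\log N$.

Sample $m$ documents from $A$ with probabilities $L_d/N_A$, and let $\hat y_v=(N_A/m)\sum_iy_{d_iv}/L_{d_i}$. If $A$ is empty, take $\hat y=0$. By Bernstein's inequality, some sample has

$$
|\sqrt{\hat y_v}-\sqrt{y_v}|\le C\sqrt{\sigma\log N/m}\qquad\text{for all light }v.
$$

By (7), $\sqrt{\psi(\hat y_v,\mu_v)}$ is then within $C\sqrt{\sigma/m}\,\log N$ of $\sqrt{f_v}$. This approximant is determined by the sample, $N_A$ and $\tau$, so it has at most $N^{Cm}$ possible values.

Group the pairs $(A,\tau)$ by rounding $\sigma\in[N^{-3},2N]$ up to a power of two. Apply Lemma 3.2 to each of the $O(\log N)$ groups, with $s=C\sigma\log^2N$ and $M=C\log N$. With probability at least $1-1/N$, every pair satisfies

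$$
\Big|\sum_v(\xi_v-p_v)f_v\Big|\le\varepsilon\sum_vp_vf_v+\frac{C(\rho N_A+\tau R)\log^5N}\varepsilon .
$$

Sum over the clusters, using $\sum_k(\rho N_{A_k}+\tau_kR)\le3R$, and minimize as in (6). ∎

## 4 Equilibrium of the Sketched Chain

To pass from gains to posteriors, we need a standard bound on the cost of integrating against a Dirichlet prior.

**Lemma 4.1.** *Let $q\sim\texttt{Dirichlet}(\beta)$ on $j$ points, and let $n\ge2$. If $P$ is a polynomial of degree at most $n$ with nonnegative coefficients, then $\mathbb EP(q)\ge n^{-Cj}\max_qP(q)$.*

*Proof.* It suffices to treat a monomial $\prod_vq_v^{c_v}$, of degree $n'\le n$. Multiply it by its multinomial coefficient. Its maximum is now at most one, and its expectation is

$$
\frac{\prod_v\prod_{i=1}^{c_v}(i-1+\beta)/i}{\prod_{i=1}^{n'}(i-1+j\beta)/i}\ \ge\ \Big(\frac{\min(1,\beta)}n\Big)^j(en)^{-j\beta}.\qquad∎
$$

Applying this to each topic in turn gives, for both $x$ and $\tilde x$,

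$$
0\le\max_\phi\log p(\,\cdot\mid\theta,\phi)-\log m_{\cdot}(\theta)\le CKV\log N. \tag{8}
$$

**Theorem 4.2.** *For every corpus and all $\varepsilon,\rho\in(0,1]$, with probability at least $1-1/N$, the following holds for every prior $\Pi$ on $\Theta^D$:*

$$
\sup_\theta\Big|\log\frac{d\tilde\pi}{d\pi}(\theta)\Big|\le\varepsilon F^*+\frac{4\Lambda\rho N}\varepsilon+CKV\log N .
$$

*Proof.* Use Theorem 3.1 with $\varepsilon/2$, together with (8). Up to a constant independent of $\theta$, $\log(m_{\tilde x}/m_x)$ is a function $u$ whose absolute value is at most half the stated bound. The result follows from $d\tilde\pi/d\pi=e^u/\mathbb E_\pi e^u$. ∎

Taking $\rho=\varepsilon\eta/(8\Lambda)$ gives the memory bound.

**Corollary 4.3.** *Let $\varepsilon,\eta\in(0,1]$ and $\eta N\ge CKV\log N$. There is a sketched chain whose equilibrium is $(\varepsilon,\eta)$-accurate with probability at least $1-1/N$, and whose expected number of counters is at most*

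$$
\frac{16\,\Lambda K\kappa}{\varepsilon\eta}.
$$

*Each counter has $O(\log N)$ bits. If documents consist of $L$ distinct words, then $\kappa\le V/L$.*

**Example 1: Gibbs for LDA.** A sweep divides each count $\tilde x_{dv}$ among the topics by one multinomial draw. It then resamples $\theta_d$ and the kept columns of $\phi$ from their Dirichlet conditionals. The count matrices of different machines are merged by addition. The chain has a positive transition density, so its equilibrium is unique and Theorem 4.2 applies to it.

**Example 2: Pachinko allocation.** When only leaf topics emit words (Li and McCallum, 2006), the hierarchy induces a prior on each document's distribution $\theta_d$ over leaves. Theorem 4.2 applies with $K$ equal to the number of leaves. It also covers priors that link different documents.

The next result shows that the choice of sketch matters. Consider the Gibbs sampler that stores each cluster's counts in a count-min sketch with $l$ rows of width $w$. It draws $\phi_k\sim\texttt{Dirichlet}(1+Q_k(\cdot))$, where $Q_k(v)$ is the queried count, and then redraws all labels. With exact counts, its equilibrium would be $\pi$.

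**Theorem 4.4.** *Consider the two-component mixture with $\beta=1$ and uniform labels. There are corpora with $V\to\infty$, $N=\Theta(V^2)$ and $\kappa=2$ for which the following holds. If $l\le V$, $w\to\infty$ and $w=o(V/\log V)$, then for large $V$ the equilibrium $\pi_{\rm CM}$ of the count-min sampler satisfies*

$$
\mathrm{KL}(\pi_{\rm CM}\,\|\,\pi)\ge N/40 .
$$

*This holds if fully random hash functions are redrawn in every sweep. It holds with probability $1-o(1)$ if they are drawn once.*

The proof is in Appendix A. On the same corpora, Corollary 4.3 achieves any fixed accuracy with $O(\log^5V)$ counters.

## 5 Lower Bound for All Sketches

Say that a sampler has *memory $S$* if its output can be generated as follows.

- A seed $\omega$, of any length, is drawn independently of the corpus.
- A state $W_1\in\{0,1\}^S$ is chosen. It may depend in any randomized way on the corpus and the seed.
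- A final sweep computes $(\theta_d,W_{d+1})=T_d(x_d,W_d,\omega)$ for $d=1,\dots,D$, using fixed maps $T_d$.

The sampler is *accurate* on a corpus if, with probability at least $0.9$ over a designated part of the seed such as its hash functions, the conditional law of the output is $(\varepsilon,\eta)$-accurate.

This covers every $S$-bit streaming algorithm that emits $\theta_d$ when it reads document $d$ in its last pass. For mixtures and LDA it also covers our equilibrium. There, $W_1$ holds the kept words, their weights and a stationary count matrix. The seed supplies the randomness for $\phi$, and the $\theta_d$ are independent given $\phi$. Markov's inequality turns the expected size in Corollary 4.3 into a fixed bound.

Some algorithms let each document retain private state between sweeps. If documents interact only through broadcasts, the bound below applies to the total length of the broadcasts over all sweeps.

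**Theorem 5.1.** *Consider one of the following models:*

- *the mixture with independent uniform labels, with $H=\log K$ and $t=1$;*
- *LDA with a fixed symmetric Dirichlet prior, with $H=K\log L$ and any integer $1\le t\le K/2$.*

*Let $L\ge2$ and $N=DL$, and let $V\ge Ct^2\log K$ be a multiple of $2L$. Suppose that*

$$
\varepsilon\le c,\qquad CH/L\le\eta\le c/t,\qquad\eta N\ge CtKV\log N .
$$

*Then any sampler that is accurate on all corpora of $D$ documents, each consisting of $L$ distinct words, has memory*

$$
S\ \ge\ c\,\frac{tKV}{\eta L}-CK^2H .
$$

The proof hides $t$ signs in each document. An accurate sample reveals most of them, which a small state cannot do. Step 2 uses the Hellinger argument of Barron and Cover (1991). Step 4 is a strong data processing argument in the tradition of Ahlswede and Gács (1976).

*Proof.* **Step 1: a random corpus.** Put $A=\lfloor K/2\rfloor$, $n=V/2$, $\varepsilon_0=10^{-5}$ and $\gamma^2=t\eta/\varepsilon_0$. Choose $c$ so that $\varepsilon\le\varepsilon_0$ and $\gamma\le1/2$.

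Identify words with pairs $(i,\sigma)\in[n]\times\{\pm1\}$. Draw a uniform sign matrix $s\in\{\pm1\}^{A\times n}$ and let $\chi_a(i,\sigma)=\sigma s_{ai}$. Let $\phi^*$ consist of the topics $(1\pm\gamma\chi_a)/V$, together with a uniform topic if $K$ is odd.

For each document, independently choose $b_d\in\{0,\pm1\}^A$ uniformly among vectors with $t$ nonzero entries. Set

$$
q_d=\frac1V\Big(1+\frac\gamma t\sum_ab_{da}\chi_a\Big).
$$

This equals $\theta_d^*\phi^*$ for some $\theta_d^*\in\Theta$. Divide $[n]$ into $L$ equal consecutive blocks. Document $d$ draws one word from each block, independently, with probabilities $Lq_d(v)$. By the AM–GM inequality, every function $g\ge0$ satisfies

$$
\mathbb E\Big[\prod_{v\in x_d}g(v)\,\Big|\,s,b_d\Big]\le\Big(\sum_vq_d(v)g(v)\Big)^L. \tag{9}
$$

Take inner products under the uniform distribution on words. By Hoeffding's inequality, with probability at least $0.99$,

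$$
|\langle\chi_a,\chi_{a'}\rangle|\le1/(2t)\qquad\text{for all }a\ne a'. \tag{10}
$$

A signed sum of $j\le t$ of the $\chi_a$ then has squared norm at most $3j/2$.

Let $P^*=\prod_d\prod_{v\in x_d}q_d(v)$. Given (10), inequality (9) with $g=Vq_d$ and Markov's inequality show that, with probability at least $0.99$,

$$
\log P^*+N\log V\le\frac{3\gamma^2N}{2t}+\log100. \tag{11}
$$

**Step 2: an accurate sample fits the $q_d$.** Round a distribution on $j$ points by raising each coordinate to a multiple of $1/(jL)$ and renormalizing. There are at most $(9L)^j$ results, and no coordinate shrinks by more than a factor $1+1/L$.

Round the topics in this way, and also the $\theta_d$ for LDA. For mixtures, leave $\theta_d$ unchanged. Denote the results by bars. Then $p(x\mid\theta,\phi)\le e^{2D}p(x\mid\bar\theta,\bar\phi)$. There are $e^{O(E)}$ rounded pairs, where

$$
E=DH+KV\log N .
$$

By taking $C$ large in the hypotheses, we can make $E$ an arbitrarily small multiple of $\eta N$.

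Let $\zeta_d^2=\sum_v\big(\sqrt{(\bar\theta_d\bar\phi)_v}-\sqrt{q_d(v)}\big)^2$. For a fixed rounded pair, (9) gives

$$
\mathbb E\Big[\sqrt{p(x\mid\bar\theta,\bar\phi)/P^*}\,\Big|\,s,b\Big]\le\exp\Big(-\frac L2\sum_d\zeta_d^2\Big).
$$

From now on, let $\bar\phi$ be a rounded topic matrix of greatest likelihood given $\bar\theta$. Markov's inequality and a union bound show that, with probability at least $0.99$, every $\theta$ satisfies

$$
\max_\phi\log p(x\mid\theta,\phi)\le\log P^*-L\sum_d\zeta_d^2+O(E). \tag{12}
$$

Equations (11) and (12) give $F^*\le3\gamma^2N/(2t)+O(E)$.

We also have $\log Z\ge\log P^*-O(E)$. To see this, use (8) with $\phi=\phi^*$. Then apply Lemma 4.1 to each $\theta_d$ for LDA, or keep only the term $\theta=\theta^*$ for mixtures.

Combining these bounds with (1) and (12), any $(\varepsilon,\eta)$-accurate $\tilde\pi$ satisfies

$$
\mathbb E_{\tilde\pi}\frac1D\sum_d\zeta_d^2\le\frac{3\varepsilon\gamma^2}{2t}+\eta+O(E/N)\le4\eta. \tag{13}
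$$

**Step 3: decoding the signs.** Define

$$
u_a(\bar\theta_d)=\operatorname{sign}\sum_v(\bar\theta_d\bar\phi)_v\,\chi_a(v),\qquad\operatorname{sign}0=1 .
$$

Suppose that $u_a(\bar\theta_d)\ne b_{da}$ at $j$ of the $t$ nonzero coordinates. Let $g$ be the sum of $b_{da}\chi_a$ over those coordinates. Its mean under $\bar\theta_d\bar\phi$ is at most zero. By (10), under $q_d$ it has mean at least $\gamma j/(2t)$ and second moment at most $3j$. Also $|g|\le j$.

Write $\bar\theta_d\bar\phi-q_d=2e\sqrt{q_d}+e^2$, where $\sum_ve_v^2=\zeta_d^2$. Cauchy–Schwarz gives

$$
\frac{\gamma j}{2t}\le2\zeta_d\sqrt{3j}+\zeta_d^2j,\qquad\text{hence}\qquad\frac jt\le\frac{192\,t\,\zeta_d^2}{\gamma^2}.
$$

By (13), the expected fraction of wrong signs is at most $768\varepsilon_0<0.01$. The events (10)–(12) and the sampler's accuracy fail with total probability at most $0.13$. So the scores $Y_d=\frac1{2t}\sum_ab_{da}u_a(\bar\theta_d)\in[-\frac12,\frac12]$ satisfy

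$$
\frac1D\sum_d\mathbb EY_d\ge0.36. \tag{14}
$$

Although the decoders depend on all of $s$ and $\bar\phi$, they have a short description. Each $u_a$ is a homogeneous halfspace in $\mathbb R^K$, restricted to a fixed set of $e^{O(H)}$ points. By Sauer's lemma, there are $e^{O(KH)}$ such functions. With $u=(u_a)_a$, the pair $U_d=(W_d,u)$ therefore has entropy at most

$$
S'=S+CK^2H .
$$

**Step 4: a small state cannot decode.** Condition on $\omega$ throughout. The guesses for document $d$ are then a function of $(x_d,U_d)$.

The pairs $X_d=(b_d,x_d)$ are independent given $s$, and $U_d$ is a function of $U_1$ and $X_{<d}$. Hence

$$
\sum_dI(U_d;X_d\mid s)\le\sum_dI(U_1;X_d\mid s,X_{<d})\le S' .
$$

In the score $Y_d$, keep $U_d$ and replace $X_d$ by a fresh pair $X'=(b',x')$ drawn given $s$. By Pinsker's inequality, this changes the left side of (14) by at most $\sqrt{S'/(2D)}$.

It remains to bound $I(U_d;X')$. Let $s_{<i}$ denote the columns of $s$ before column $i$, and put $\nu_{ai}=\mathbb E[s_{ai}\mid U_d,s_{<i}]$. The divergence from uniform of a sign with mean $\nu$ lies between $\nu^2/2$ and $\nu^2$. So the chain rule gives

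$$
\sum_{a,i}\mathbb E\nu_{ai}^2\le2I(U_d;s)\le2S' .
$$

Write the words of $x'$ in block order as $(i_j,\sigma_j)$. The indices are distinct, so marginally the signs are uniform and independent of each other, of the indices and of $b'$. The indices and $b'$ are independent of $(U_d,s)$.

Given $U_d$, $b'$, the indices, the earlier signs and $s_{<i_j}$, the mean of $\sigma_j$ is $(\gamma/t)\sum_ab'_a\nu_{ai_j}$. By the chain rule and Jensen's inequality,

$$
I(U_d;X')\le\sum_{j=1}^L\mathbb E\Big(\frac\gamma t\sum_ab'_a\nu_{ai_j}\Big)^2
=\frac{\gamma^2L}{tAn}\sum_{a,i}\mathbb E\nu_{ai}^2\le\frac{2\eta LS'}{\varepsilon_0An}.
$$

If $U_d$ and $X'$ were independent, the guesses would be independent of $b'$. The score would then be centered and sub-Gaussian with variance proxy $1/(4t)$. By the variational formula for relative entropy, its actual mean is at most $\sqrt{I(U_d;X')/(2t)}$. With (14), this gives

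$$
0.36\le\sqrt{\frac{S'}{2D}}+\sqrt{\frac{\eta LS'}{\varepsilon_0tAn}} .
$$

Since $D\ge tKV/(\eta L)$ and $An\ge KV/6$, we conclude that $S'\ge c\,tKV/(\eta L)$. ∎

The proof also applies to an output law within total variation distance $0.1$ of $\pi$. The posterior itself satisfies (13), so the only change is that $0.36$ becomes $0.26$.

Take $\eta=CH/L$, with $t=\lfloor K/2\rfloor$ for LDA, and take $L$, $V$ and $D$ large enough. Such a sampler then needs $\Omega(KV/\log K)$ bits for mixtures and $\Omega(KV/\log L)$ bits for LDA. In this memory model, closeness in total variation permits only logarithmic savings over the dense matrix.

## 6 Conclusion

For a fixed number of topics and a fixed accuracy per token, the best worst-case compression ratio is the document length, up to logarithms. Sampling the vocabulary attains it, and the guarantee holds however slowly the chain mixes.

The guarantee is on the scale of perplexity and does not imply calibrated credible sets. The powers of $\log N$ are not optimized, so we make no numerical claim for particular corpora. The remaining factor of $K$ for LDA is open, as is the case of corpora with fewer tokens than the count matrix has entries.

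## A Failure of the Count-Min Sketch

We prove Theorem 4.4. The corpus has strong evidence for one clustering in its rare words, and weaker evidence for another in its frequent words. Count-min sees only the frequent words.

**The corpus.** Let $n$ be a multiple of $40$, and take $D=n$ documents. The vocabulary consists of two sets $U_+,U_-$ of $n$ rare words each, and two frequent words $e_+,e_-$.

A document of type $(b,a)\in\{\pm1\}^2$ contains every word of $U_b$ once, and $n/10$ copies of $e_a$. Each type with $a=b$ makes up $3/8$ of the corpus, and each other type makes up $1/8$. Thus $V=2n+2$, $N=1.1n^2$ and $\kappa=2$.

**The posterior.** For a labelling $z\in\{\pm1\}^D$,

$$
\frac{F_x(z)}N=\frac{I(z;b)+0.1\,I(z;a)}{1.1},
$$

where probabilities and mutual information refer to a uniformly random document. Call $z$ *good* if it agrees with $b$ or with $-b$ on at least $90\%$ of the documents, and *bad* otherwise.

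Binary entropy is at least $2p\log2$ for $p\le1/2$. So a bad labelling has $I(z;b)\le0.8\log2$, and its numerator above is at most $0.9\log2$. For $z=b$ the numerator is at least $\log2$. By (8) and a sum over the $2^D$ labellings,

$$
\pi(\text{bad})\le e^{-0.06N}\qquad\text{for large }n .
$$

**The hash functions.** By Chernoff's and Markov's inequalities, the following hold with probability $1-o(1)$.

- Every bucket of every row receives $(1+o(1))n/w$ words from each of $U_+$ and $U_-$.
- The two frequent words occupy different buckets in the first row.
- If $l\ge2$, only $o(n/w)$ rare words collide with a frequent word in each of the first two rows.

These events do not depend on $z$.

**One sweep.** Start from a good $z$, which by symmetry we may take to be close to $b$. Its cluster sizes $D_k$ are at least $0.4D$.

Apart from $O(n/w)$ words that collide with a frequent word in a first row, every rare word has $Q_k(v)/D_k=(1+o(1))n/w$. For the exceptional words, this ratio lies between $n/(2w)$ and $1.1n$. The frequent words have

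$$
Q_k(e_{a'})/D_k=\frac n{10}\big(\Pr(a=a'\mid z=k)+o(1)\big).
$$

Consequently $\sum_vQ_k(v)=(1+o(1))c_ln^2D_k/w$, where $c_1=2.2$ and $c_l=2$ for $l\ge2$.

Every Dirichlet parameter is at least $n$. Gamma concentration shows that, with probability $1-o(1)$ and uniformly in $v$,

$$
\frac{\phi_{+,v}}{\phi_{-,v}}=(1+o(1))\frac{Q_+(v)/D_+}{Q_-(v)/D_-}.
$$

So the rare words contribute $o(n)+O((n/w)\log w)=o(n)$ to the log-odds of any document.

The labelling $z$ agrees with $a$ on at least $65\%$ of the documents, and $a$ has mean zero. Therefore

$$
\Pr(a=+\mid z=+)-\Pr(a=+\mid z=-)=\frac{\operatorname{Cov}(a,z)}{\operatorname{Var}z}\ge0.3 .
$$

The frequent word of each document thus contributes at least $(n/10)\log1.4$ in favor of the label $a$. With probability $1-o(1)$, uniformly over good $z$, the next labelling is $a$, which is bad.

Stationarity gives $\pi_{\rm CM}(\text{bad})\ge(1-o(1))\,\pi_{\rm CM}(\text{good})$, so $\pi_{\rm CM}(\text{bad})\ge1/2-o(1)$. Hence, for large $n$,

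$$
\mathrm{KL}(\pi_{\rm CM}\,\|\,\pi)\ge\pi_{\rm CM}(\text{bad})\log\frac1{\pi(\text{bad})}-\log2\ge N/40.\qquad∎
$$
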